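\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\pf}{p_{\mathbf f}}
\newcommand{\pg}{p_{\mathbf g}}
\newcommand{\lin}{\mathrm{lin}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{Multilevel Koopman Filter (MKF): A nonlinear filtering algorithm with minimax optimal error bounds, uniformly in time}
\author{Claude}
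\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the optimal nonlinear filter can be computed from the data of Extended Dynamic Mode Decomposition, that is, from $N$ independent triples made of a state, its successor and its observation. For states in $\R^n$, observations in $\R^p$ and positive densities of any H\"older smoothness $s>0$, the minimax error has the exact order
\[
N^{-\min\left\{\frac{s}{2s+d},\ \frac{4s}{4s+n+d}\right\}},
\]
where $d=0$ if the likelihood is known and $d=p$ otherwise. A new algorithm, the Multilevel Koopman Filter (MKF), attains this order without logarithmic loss, uniformly in time and in the observed sequence. Without positivity it attains the same order in mean absolute error, with a constant polynomial in time. Olgu\'in, Osses and Ram\'irez stated a finite-horizon $O(N^{-1/2})$ bound for their Koopman Kalman Filter when $s>n/2$. Their bound rests on a coercivity condition that cannot hold, and their limiting filter is the best affine estimator, which need not be optimal. We show that this affine filter can be recovered at the rate $N^{-1/2}$, with no coercivity, exactly when $s\ge n/4$. The same holds for the optimal filter when the likelihood is known.
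\end{abstract}

\section{Introduction}

Filtering asks for the present state of a random dynamical system, given noisy measurements of its trajectory. Kalman \cite{Kalman} solved the linear Gaussian case. Nonlinear systems generally have no finite-dimensional exact filter \cite{CM}, so one has to approximate. Particle filters do so at the Monte Carlo rate \cite{CD}, uniformly in time under mixing conditions \cite{DG,LO}, but they evaluate the likelihood and draw new simulations at every step.

A different family of methods works from one fixed collection of snapshots. It includes filters based on the kernel Bayes rule \cite{FSG} and the kernel Kalman rule \cite{GKN}. These are closely related to the approximation of the Koopman operator by Extended Dynamic Mode Decomposition (EDMD) \cite{WKR,Philipp}. Filters can also be trained on whole simulated trajectories \cite{Bach}, which is a different sampling model.

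Olgu\'in, Osses and Ram\'irez \cite{KKF} study the Koopman Kalman Filter (KKF), a Kalman recursion for the kernel EDMD model built from $N$ snapshots. For densities of smoothness $s>n/2$, their Theorem 5 states an $O(N^{-1/2})$ error with respect to the infinite-dimensional recursion over a finite horizon. Their Theorem 6 states that the mean squared error (MSE) exceeds the optimal one by $O(N^{-1/2})$. Proposition \ref{prop:obs} below identifies two obstacles. The coercivity constant in their hypothesis is always zero, and the infinite-dimensional recursion can stay a fixed distance away from the optimal filter.

The closest guarantees known to us for convergence to the optimal filter insert estimated densities into the Bayes recursion and use its stability. De Castro, Gassiat and Le Corff \cite{DGL} do this for finitely many states. Cantelobre, Ciliberto, Guedj and Rudi \cite{CCGR} treat continuous states, using exact evaluations of the densities. Recent perturbation bounds appear in \cite{GACM,DMG}. In this approach the bound on the filter inherits the error of the densities. With snapshots, the usual uniform-norm rates \cite{Stone} give $(\log N/N)^{s/(2s+n+\max\{n,p\})}$.

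In this article we find the exact rate. Let $d=0$ when the likelihood is known, let $d=p$ when it must be learned, and put
\begin{equation}\label{eq:rate}
r_{N,d}=\begin{cases}N^{-s/(2s+d)},& n\le 4s+3d,\\[2pt] N^{-4s/(4s+n+d)},& n>4s+3d.\end{cases}
\end{equation}
For positive densities, our filter is within $O(r_{N,d})$ of the optimal one, uniformly in time (Theorem \ref{theo:main}), and its excess MSE is $O(r_{N,d}^2)$ (Theorem \ref{theo:mse}). No method using the same information does better (Theorem \ref{theo:lower}). The rate is polynomially faster than the plug-in rate above for all $s,n,p$. For $n=3$, $p=1$, $s=2$, the exponent goes from $1/5$ to $2/5$, and to $1/2$ with a known likelihood. The limiting filter of \cite{KKF} is recovered at the sharp rate $r_{N,0}$, without positivity and without knowing the likelihood (Theorem \ref{theo:lin}).

Several ideas come from the estimation of nonlinear functionals. The threshold $n/4$ goes back to \cite{BR,BM}. Truncating products of resolution levels along a hyperbola goes back to Smolyak \cite{Smolyak}, and truncated higher-order estimators were developed in \cite{KP,Robins17}. Our lower bound adapts the mixture method of \cite{BM,Robins09}; see \cite{Kennedy} for another rate that combines a regression and a functional. What is new here is the rate \eqref{eq:rate} for filtering, together with a truncation that handles an unbounded number of estimated factors, at every smoothness, without losing a logarithm.

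Section 2 fixes the setting and examines the limit of the KKF. Section 3 contains an error decomposition, the filter, its error bounds and the lower bounds. Sections 4 and 5 discuss the scope of the results.

\section{Preliminaries}

\subsection{Filtering problem}

We consider the system
\[
\bx_{k+1}=\mathbf f(\bx_k,\mathbf w_k)\in\X,\qquad \by_k=\mathbf g(\bx_k,\mathbf v_k)\in\Y,
\]
where $(\mathbf w_k)$ and $(\mathbf v_k)$ are i.i.d.\ sequences, independent of each other and of $\bx_0$. For $s>0$ and $m=\lceil s\rceil-1$, let $C^s$ be the space of functions with bounded derivatives up to order $m$ whose derivatives of order $m$ are $(s-m)$-H\"older.

\begin{assu}\label{as:1}
Fix $s>0$ and $B\ge2$.
\begin{itemize}
\item[a)] The sets $\X\subset\R^n$ and $\Y\subset\R^p$ are compact and satisfy the interior cone condition. They carry known probability measures $\mu$ and $\mu_\Y$, whose Lebesgue densities are bounded above and away from zero.
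\item[b)] The laws of $\mathbf f(x,\cdot)$ and $\mathbf g(x,\cdot)$ have densities $\pf(x,\cdot)$ and $\pg(x,\cdot)$ with respect to $\mu$ and $\mu_\Y$. Both $\pf$ and $\pg$ are restrictions of functions of $C^s$ norm at most $B$.
\item[c)] The state $\bx_0$ has a known density $p_0\le B$ with respect to $\mu$.
\end{itemize}
\end{assu}

The next assumption is used only where it is stated.

\begin{assu}\label{as:2}
For some $\epsilon\in(0,1/2]$, we have $\pf\ge\epsilon$ and $\pg\ge\epsilon$.
\end{assu}

The letters $C,c$ denote positive constants that depend only on $s$, $B$ and the sets and measures in a). Any further dependence is shown by a subscript. We write $\pi_k(\varphi)=\E[\varphi(\bx_k)\mid\by_{1:k}]$. The estimator of least MSE and its conditional error covariance are
\[
\hat\bx_k=\E[\bx_k\mid\by_{1:k}],\qquad \bP_k=\operatorname{Cov}(\bx_k\mid\by_{1:k}).
\]

\subsection{Lifted linear system and Kalman filter}

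The Koopman operators of the dynamics and of the observation are
\[
\U\psi(x)=\int\pf(x,x')\psi(x')\,d\mu(x'),\qquad \G\psi(x)=\int\pg(x,y)\psi(y)\,d\mu_\Y(y).
\]
In \cite{KKF} the state is lifted by the feature map $\Phi$ of a reproducing kernel Hilbert space $\mathcal H$, norm-equivalent to a Sobolev space. This gives
\[
\Phi(\bx_{k+1})=\U^*\Phi(\bx_k)+\zeta_k,\qquad \by_k=\G^*\Phi(\bx_k)+\nu_k.
\]
The noises are centered and uncorrelated, but not Gaussian. Kalman's recursion with their covariances therefore computes the best \emph{affine} estimator \cite[Ch.~5]{AM}. After lifting back, its outputs are
\begin{equation}\label{eq:lin}
\hat\bx_k^\lin=\E\bx_k+\Sigma_{xy}\Sigma_{yy}^{-1}(\by_{1:k}-\E\by_{1:k}),\qquad
\bP_k^\lin=\Sigma_{xx}-\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{yx},
\end{equation}
where $\Sigma$ is the covariance matrix of $(\bx_k,\by_{1:k})$. The bounds in \cite{KKF} require a constant $c_1>0$ such that $\|C_X\psi\|\ge c_1\|\psi\|$ on $\mathcal H$, where $C_X=\int\Phi\otimes\Phi\,d\mu$. Its existence is asserted in \cite[Corollary 2]{OOR}.

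\begin{prop}\label{prop:obs}
No such $c_1>0$ exists. Moreover, there is a system with smooth positive densities for which the MSE of $\hat\bx_k^\lin$ exceeds that of $\hat\bx_k$ by $1/288$ at every $k\ge1$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:obs}]
The positive operator $C_X$ has finite trace $\int\|\Phi\|^2d\mu$, so it is compact. Since $\mathcal H$ has infinite dimension, it contains an orthonormal sequence, and the images of this sequence tend to zero in norm.

Take $\X=\Y=[0,1]$ with Lebesgue measure, $p_0=\pf=1$ and $\pg(x,y)=1+(x-\frac12)\cos 2\pi y$. Since $\int_0^1y\cos2\pi y\,dy=0$, we have $\Sigma_{xy}=0$ and $\hat\bx_k^\lin=\frac12$. On the other hand, $\hat\bx_k=\frac12+\frac1{12}\cos2\pi\by_k$, and $\by_k$ is uniform. The excess MSE is $\E|\hat\bx_k-\frac12|^2=1/288$.
\end{proof}

There are thus two distinct targets, $\hat\bx_k$ and $\hat\bx_k^\lin$. We treat both.

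\subsection{Setting for Koopman operator approximation}

As in \cite{KKF}, the data are $N$ independent triples $(x,x^+,y)$ with law
\[
\pf(x,x^+)\,\pg(x,y)\,d\mu(x)\,d\mu(x^+)\,d\mu_\Y(y).
\]
They are independent of the trajectory to be filtered.

Our dictionaries consist of piecewise polynomials. For an integer $i\ge0$, partition $\X$ into the Voronoi cells of a maximal $2^{-i}$-separated subset. On a cube one may use dyadic cells instead. Let $K_i$ be the symmetric kernel of the $L^2(\mu)$ projection onto the functions that are polynomials of degree at most $m$ on each cell. Define $K_i^\Y$ in the same way on $\Y$.

\begin{lem}\label{lem:proj}
We have $|K_i|\le C2^{ni}$ and $\sup_x\int|K_i(x,x')|\,d\mu(x')\le C$. The same holds for $K_i^\Y$, with $p$ in place of $n$. The projections with kernels $K_i$, $K_i\otimes K_i$ and $K_i\otimes K_i^\Y$ approximate every function of $C^s$ norm at most $B$ with uniform error at most $C2^{-si}$.
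\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Each cell $Q$ lies in a ball of radius $2^{-i}$ and, by the cone condition, contains a ball of radius $c2^{-i}$. Scaling and equivalence of norms give $\sup_Qq^2\le C2^{ni}\int_Qq^2d\mu$ for polynomials $q$ of degree at most $m$. Hence $K_i(x,x)\le C2^{ni}$, and Cauchy--Schwarz gives the first bound. The second follows because $K_i(x,\cdot)$ is supported on one cell. Finally, subtract the Taylor polynomial of degree $m$ at the point of evaluation. The projection reproduces it, and the remainder is at most $C2^{-si}$ on the relevant cell or product of cells.
\end{proof}

\section{Main results}

The results come in four parts. We first estimate long products of Koopman and multiplication operators, and decompose the error according to which factors carry sampling noise. We then define the filter as a ratio of two such estimates. Next we derive its error bounds, together with the bound for the affine filter. Finally, we prove that the rates cannot be improved.

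\subsection{Multilevel error decomposition}

\paragraph{Chains.} Fix $L\ge1$ and put $M=2L$. We use variables $z_0,\dots,z_L\in\X$, numbered backwards in time, and factors $\theta_1,\dots,\theta_M$. For $0\le t<L$, the even factor is $\theta_{2t+2}=\pf(z_{t+1},z_t)$. The odd factor $\theta_{2t+1}$ is a function of $z_t$, of one of three types. The table gives an estimate of each factor at resolution $i$ from a single triple $(x,x^+,y)$.
\[
\begin{array}{lll}
\text{type}&\text{factor}&\text{single-triple estimate}\\ \hline
\text{transition}&\pf(z_{t+1},z_t)&K_i(z_{t+1},x)\,K_i(z_t,x^+)\\
\text{(O1)}&\pg(z_t,y^*),\ y^*\in\Y\text{ given}&K_i(z_t,x)\,K_i^\Y(y^*,y)\\
\text{(O2)}&\G\psi(z_t),\ |\psi|\le1\text{ given}&K_i(z_t,x)\,\psi(y)\\
\text{(O3)}&\text{a known function with values in }[0,B]&\text{the function itself}
\end{array}
\]
In this subsection, $d=p$ if type (O1) occurs and $d=0$ otherwise. The quantity to be estimated is
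\[
\Gamma(\varphi)=\int\varphi(z_0)\prod_{a=1}^M\theta_a\,d\bar\mu,\qquad d\bar\mu=p_0(z_L)\,d\mu(z_0)\cdots d\mu(z_L).
\]
Given a parameter $\lambda\ge1$, put $\omega_a=\max\{|\theta_a|,1/\lambda\}$ and $Z=\int\prod_a\omega_a\,d\bar\mu$. Errors will be measured relative to $Z$.

\paragraph{Levels and their prices.} Set
\[
\bar n=\max\{n,4s+3d\},\qquad D=s+\frac{\bar n+d}4,\qquad \kappa=\frac s{12D}.
\]
Then $D\ge2s+d$, $\kappa\le1/24$ and $r_{N,d}=N^{-s/D}$. Let $J$ be the largest even integer with $2^{DJ}\le N$, so that $r_{N,d}\le2^{-sJ}\le4^sr_{N,d}$. Let $j_0=\lfloor\kappa J/2\rfloor$. Each level $j\ge j_0$ has the price
\[
w(j)=\begin{cases}0,&j=j_0,\\ j-\lfloor\kappa\operatorname{dist}(j,\{J/2,J\})\rfloor,&j_0<j\le J,\\ J+1,&j>J.\end{cases}
\]
The discount away from $J/2$ and $J$ is what removes the logarithms. Summing geometric series gives
\begin{equation}\label{eq:w1}
\sum_{j>j_0}2^{-s(j-w(j))}\le C.
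\end{equation}
For $j_0\le j\le J$ we also have
\begin{equation}\label{eq:w2}
j-j_0\le w(j)\le j,\qquad w(j)\ge j-2\kappa|j-J/2|.
\end{equation}
At $j=j_0$, the last inequality uses $j_0\le\kappa J/2$ and $j_0\le J/4$. For $S\subseteq\{1,\dots,M\}$ let
\[
\J_S=\Big\{(j_a)_{a\in S}:\ j_a\ge j_0,\ \sum_{a\in S}w(j_a)\le J\Big\},\qquad \J=\J_{\{1,\dots,M\}}.
\]

\paragraph{The estimator.} Give factor $a$ its own batch of $N_a=\lfloor N/(6a^2)\rfloor$ triples. These disjoint batches use fewer than $N/3$ triples. Let $\hat\theta_{a,j}$ be the batch average of the single-triple estimates at resolution $j+e_a$, where
\[
e_a=\lceil s^{-1}\log_2(\lambda a^2)\rceil.
\]
For even $a$, this is the kernel of the EDMD approximation of $\U$ with exact Gram matrix. Put $\hat\Delta_{a,j_0}=\hat\theta_{a,j_0}$ and $\hat\Delta_{a,j}=\hat\theta_{a,j}-\hat\theta_{a,j-1}$ for $j>j_0$, and define
\begin{equation}\label{eq:est}
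\hat\Gamma(\varphi)=\sum_{\bj\in\J}\int\varphi(z_0)\prod_{a=1}^M\hat\Delta_{a,j_a}\,d\bar\mu.
\end{equation}
Write $\Delta_{a,j}=\E\hat\Delta_{a,j}$ and $\xi_{a,j}=\hat\Delta_{a,j}-\Delta_{a,j}$. By Lemma \ref{lem:proj} and the choice of $e_a$, there are numbers $\delta_{a,j}=Ca^{-2}2^{-sj}$ such that
\begin{equation}\label{eq:inc}
\sum_{j\ge j_0}\Delta_{a,j}=\theta_a,\qquad |\Delta_{a,j_0}-\theta_a|\le\delta_{a,j_0}\,\omega_a,\qquad |\Delta_{a,j}|\le\delta_{a,j}\,\omega_a\quad(j>j_0).
\end{equation}

We first bound a term whose noisy factors are those in a nonempty set $S$. Let $S_t=S\cap\{2t,2t+1,2t+2\}$ be the set of factors in $S$ that involve $z_t$, and let $V=\{t:S_t\ne\emptyset\}$. Define
\[
\Xi_S(\bj)=\sum_{t\in V}\Big(\sum_{a\in S_t}j_a-\max_{a\in S_t}j_a\Big),\qquad
\cE_S(\bj)=n\,\Xi_S(\bj)+d\sum_{a\in S,\ a\text{ odd}}j_a-|S|DJ.
\]

\begin{lem}[Variance of one term]\label{lem:var}
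Suppose that no batch is empty. Let $F(z_0,\dots,z_L)$ be deterministic, with $|F|\le\prod_{a\notin S}\omega_a$. For $a\in S$, let $\zeta_a$ be either $\hat\theta_{a,j_a}-\E\hat\theta_{a,j_a}$ or $\xi_{a,j_a}$. Then
\[
\E\Big(\int F\prod_{a\in S}\zeta_a\,d\bar\mu\Big)^2\le Z^2\,\gamma_S\,2^{\cE_S(\bj)},\qquad\text{where }\gamma_S=\prod_{a\in S}\gamma_a,\quad \gamma_a=C(\lambda a)^C.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:var}]
If $S$ contains a factor of type (O3), the integral vanishes, so we exclude this case. Each $\xi_{a,j}$ is a centered estimator or a difference of two, and $\cE_S$ is nondecreasing in each level. It therefore suffices to treat $\zeta_a=\hat\theta_{a,j_a}-\E\hat\theta_{a,j_a}$.

Let $H_a$, $a\in S$, be single-triple estimates at resolutions $i_a=j_a+e_a$, built from independent triples. Put $G=\int F\prod_SH_a\,d\bar\mu$. The integral in the statement is the average, over all choices of one triple per batch, of $G$ centered in each of its arguments. These $\prod_SN_a$ terms are orthogonal, and centering does not increase the $L^2$ norm. The second moment is thus at most
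\begin{equation}\label{eq:G}
\frac{\E G^2}{\prod_SN_a}\le\E G^2\prod_{a\in S}12a^22^{-DJ}.
\end{equation}

Consider the probability measure $Z^{-1}\prod_a\omega_a\,d\bar\mu$. Each variable occurs in at most three of the $\omega_a$, which take values in $[1/\lambda,B]$, and $p_0\le B$. So the conditional $\mu$-density of one variable given all the others is at most $B^4\lambda^3$. By averaging, the same bound holds given any subset of the others. The marginal density of $(z_t)_{t\in V}$ is then at most $(B^4\lambda^3)^{|V|}$. Since $|V|\le2|S|$ and $|F|\le\lambda^{|S|}\prod_{a=1}^M\omega_a$, we obtain
\[
|G|\le Z(C\lambda^7)^{|S|}\,I,\qquad I=\int\prod_{a\in S}|H_a|\prod_{t\in V}d\mu(z_t).
\]

The integral $I$ factorizes. Each odd $a\in S$ contributes $|K^\Y_{i_a}(y^*,y)|$ or $|\psi(y)|$, whose square has $\mu_\Y$-integral at most $C2^{di_a}$. Each $t\in V$ contributes
\[
I_t=\int\prod_{a\in S_t}|K_{i_a}(z,u_{a,t})|\,d\mu(z),
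\]
where $u_{a,t}$ is the coordinate, $x$ or $x^+$, of the $a$-th triple that is paired with $z_t$. By Lemma \ref{lem:proj},
\[
\sup I_t\le C2^{n(\sum_{S_t}i_a-\max_{S_t}i_a)},\qquad \int I_t\prod_{a\in S_t}d\mu(u_{a,t})\le C.
\]
The integral of $I_t^2$ is at most the product of these two bounds. Each triple enters through two coordinates, whose joint density is at most $B$, and each coordinate occurs in exactly one contribution. Therefore
\[
\E I^2\le 2^{n\Xi_S(\bj)+d\sum_{a\in S,\,a\text{ odd}}j_a}\prod_{a\in S}C2^{(2n+d)e_a}.
\]
Since $2^{e_a}\le2(\lambda a^2)^{1/s}$, the result follows from \eqref{eq:G}.
\end{proof}

Call $S$ \emph{critical} if it is a singleton or a pair of factors that share a variable. These two kinds of sets produce the two regimes in \eqref{eq:rate}.

\begin{lem}[Effect of the truncation]\label{lem:budget}
\leavevmode
\begin{itemize}
\item[(i)] If $|S|=1$, then $\cE_S\le-2sJ$ on $\J_S$.
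\item[(ii)] If $S$ is a critical pair, then $\sum_{\bj\in\J_S}2^{\cE_S(\bj)/2}\le C2^{-sJ}$.
\item[(iii)] If $S\neq\emptyset$ is not critical, then $\cE_S\le-2sJ-|S|sJ/6$ on $\J_S$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
All levels in $\J_S$ are at most $J$. For a singleton, $\cE_S\le(d-D)J\le-2sJ$, which is (i).

For (ii), write the smaller level as $J/2-u$ and the larger one as $J/2+v$, so that $v\ge-u$. By \eqref{eq:w2},
\[
v-u\le2\kappa(|u|+|v|).
\]
If $u<0$, then $v>0$ and the left side equals $|u|+|v|$, which is impossible. Thus $u\ge0$, and the same inequality gives $v\le2u$. The two factors share exactly one variable, and at most one of them is odd. Hence
\[
\cE_S\le\bar n(J/2-u)+d(J/2+2u)-2DJ=-2sJ-(\bar n-2d)u\le-2sJ-4su.
\]
At most $2(3u+1)$ pairs of levels correspond to a given $u$, and (ii) follows.

For (iii), a pair without a common variable has $\Xi_S=0$, so $\cE_S\le2(d-D)J\le-4sJ$. Now let $\ell=|S|\ge3$ and $\Lambda=\sum_Sj_a$. The graph joining each factor to its variables is a tree. Root it at a factor in $S$ of largest level. The term of $\Xi_S$ indexed by $t$ is at most the sum of the levels of those children of $z_t$ that belong to $S$. Every factor other than the root is the child of exactly one variable, so
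\[
\Xi_S\le\Lambda-\max_Sj_a\le(1-1/\ell)\Lambda.
\]
By \eqref{eq:w2}, $\Lambda\le J+\ell\kappa J/2$. Moreover,
\[
d+(1-1/\ell)\bar n\le\ell(\bar n+d)/4=\ell(D-s).
\]
This is clear for $\ell\ge4$, and for $\ell=3$ it is equivalent to $\bar n\ge3d$. Since $(\bar n+d)\kappa\le s/3$, we conclude that
\[
\cE_S\le\ell(D-s)J+\frac{\ell sJ}6-\ell DJ=-\frac{5\ell sJ}6\le-2sJ-\frac{\ell sJ}6.\qedhere
\]
\end{proof}

We also need the classical forgetting property (see \cite{DG,LO}), in the following form.

\begin{lem}[Forgetting]\label{lem:forget}
Suppose that $\theta_a\ge1/\lambda$ for all $a$, and that $|\varphi|\le1$. For $0\le t\le L$ put
\[
\beta_t^\varphi(z_t)=\int\varphi(z_0)\prod_{a\le2t}\theta_a\,d\mu(z_0)\cdots d\mu(z_{t-1}),\qquad R_t=\beta_t^\varphi/\beta_t^1.
\]
Then $\sup R_t-\inf R_t\le2\varrho^t$, where $\varrho=1-1/(\lambda B)$. For any probability density $p_0$, the ratio $\Gamma(\varphi)/\Gamma(1)$ lies between $\inf R_t$ and $\sup R_t$.
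\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
Let $\nu$ be the probability measure proportional to $\theta_{2t+1}\beta_t^1\,d\mu$. Then $R_{t+1}(z)$ is the mean of $R_t$ under the probability measure proportional to $\pf(z,\cdot)\,d\nu$. This measure dominates $\nu/(\lambda B)$ for every $z$, so each step contracts the oscillation by $\varrho$. Integrating first over $z_0,\dots,z_{t-1}$ shows that $\Gamma(\varphi)/\Gamma(1)$ is a weighted mean of $R_t$.
\end{proof}

\begin{theo}[Multilevel error decomposition]\label{theo:chain}
There is a constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:large}
J\ge2,\qquad(\lambda MJ)^{C_0}\le2^J,
\end{equation}
and let $|\varphi|\le1$.
\begin{itemize}
\item[(a)] We have $\E|\hat\Gamma(\varphi)-\Gamma(\varphi)|^2\le C(\lambda M)^CZ^2r_{N,d}^2$.
\item[(b)] If also $\theta_a\ge1/\lambda$ for all $a$ and $\Gamma(\varphi)=0$, then $\E|\hat\Gamma(\varphi)|^2\le C_\lambda Z^2r_{N,d}^2$, with $C_\lambda$ independent of $M$.
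\end{itemize}
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:chain}]
Write $r=2^{-sJ}$ and $\tau=(J+1)^2\sum_{a\le M}\gamma_a$. Choose $C_0$ so large that \eqref{eq:large} implies $N\ge6M^2$ and $\tau\le2^{\kappa sJ/2}$. In particular, no batch is empty. We write $\|\cdot\|_2$ for the $L^2$ norm over the data.

\medskip\noindent\textbf{Step 1 (Bias).}
By \eqref{eq:inc}, $\Gamma(\varphi)-\E\hat\Gamma(\varphi)$ is the absolutely convergent sum of the integrals $\int\varphi\prod_a\Delta_{a,j_a}d\bar\mu$ over $\bj\notin\J$. For these indices, $1\le r\prod_a2^{sw(j_a)}$. Using \eqref{eq:w1}, we get
\[
|\Gamma(\varphi)-\E\hat\Gamma(\varphi)|\le Zr\prod_a\Big(1+\delta_{a,j_0}+\sum_{j>j_0}\delta_{a,j}2^{sw(j)}\Big)\le Zr\prod_a(1+Ca^{-2})\le CZr.
\]

\medskip\noindent\textbf{Step 2 (Orthogonal decomposition).}
Substituting $\hat\Delta=\Delta+\xi$ in \eqref{eq:est} gives the Hoeffding decomposition
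\[
\hat\Gamma(\varphi)-\E\hat\Gamma(\varphi)=\sum_{S\ne\emptyset}T_S,\qquad T_S=\sum_{\bj\in\J_S}\int\varphi\,W_{S,\bj}\prod_{a\in S}\xi_{a,j_a}\,d\bar\mu.
\]
Here $W_{S,\bj}$ is the sum of $\prod_{a\notin S}\Delta_{a,j_a}$ over all completions of $\bj$ to an element of $\J$. The variable $T_S$ depends only on the batches in $S$ and is centered in each of them, so the $T_S$ are orthogonal. The completion with all new levels equal to $j_0$ always belongs to $\J$. Hence \eqref{eq:inc} gives
\begin{equation}\label{eq:W}
\Big|W_{S,\bj}-\prod_{a\notin S}\theta_a\Big|\le\Big[\prod_{a\notin S}\Big(1+\sum_{j\ge j_0}\delta_{a,j}\Big)-1\Big]\prod_{a\notin S}\omega_a\le C2^{-sj_0}\prod_{a\notin S}\omega_a.
\end{equation}

\medskip\noindent\textbf{Step 3 (Noncritical sets).}
We have $|W_{S,\bj}|\le C\prod_{a\notin S}\omega_a$ and $|\J_S|\le(J+1)^{|S|}$. The triangle inequality and Lemmas \ref{lem:var} and \ref{lem:budget}(iii) yield
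\[
\sum_{S\text{ noncritical}}\|T_S\|_2^2\le CZ^2r^2\prod_a\big(1+(J+1)^2\gamma_a2^{-sJ/6}\big)\le CZ^2r^2\exp(\tau2^{-sJ/6})\le CZ^2r^2.
\]

\medskip\noindent\textbf{Step 4 (Critical sets).}
Let $T_S^0$ be $T_S$ with $W_{S,\bj}$ replaced by $\prod_{a\notin S}\theta_a$. By \eqref{eq:W} and Lemmas \ref{lem:var} and \ref{lem:budget}(i)--(ii),
\[
\sum_{S\text{ critical}}\|T_S-T_S^0\|_2^2\le C2^{-2sj_0}(\tau+\tau^2)Z^2r^2\le CZ^2r^2,
\]
because $2j_0\ge\kappa J-2$. Next, for every critical $S$,
\begin{equation}\label{eq:T0}
\|T_S^0\|_2^2\le C\gamma_SZ^2r^2.
\end{equation}
For a pair, this follows from Lemmas \ref{lem:var} and \ref{lem:budget}(ii). For $S=\{a\}$, the sum over levels telescopes to $\hat\theta_{a,J}-\E\hat\theta_{a,J}$, and we apply Lemmas \ref{lem:var} and \ref{lem:budget}(i) once. Summing \eqref{eq:T0} over the at most $3M$ critical sets proves (a).

For (b), let $t=\lfloor(\min S-1)/2\rfloor$. The factors $1,\dots,2t$ in $T_S^0$ are the exact ones, and no other factor involves $z_0,\dots,z_{t-1}$. We may therefore replace $\varphi(z_0)$ by $R_t(z_t)$ without changing $T_S^0$. Since $\Gamma(\varphi)=0$, Lemma \ref{lem:forget} gives $|R_t|\le2\varrho^t$. Thus \eqref{eq:T0} improves by the factor $4\varrho^{2t}$. A critical set with a given $t$ is contained in $\{2t+1,\dots,2t+4\}$, so
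\[
\sum_{S\text{ critical}}\|T_S^0\|_2^2\le CZ^2r^2\sum_{t\ge0}(\lambda(2t+4))^C\varrho^{2t}\le C_\lambda Z^2r^2.\qedhere
\]
\end{proof}

\subsection{Multilevel Koopman Filter (MKF)}

Given $\by_{1:k}$ and a window length $L\le k$, take the chain with
\[
\theta_{2t+1}=\pg(z_t,\by_{k-t}),\qquad0\le t<L.
\]
These factors have type (O1) if the likelihood is unknown and type (O3) if it is known. When $L=k$, Bayes' formula gives $\pi_k(\varphi)=\Gamma(\varphi)/\Gamma(1)$. When $L<k$, the same formula holds with $p_0$ replaced by the density of $\pi_{k-L}$.

The sum \eqref{eq:est} can be evaluated by a linear recursion on $J+1$ observables, indexed by the price paid so far. In Algorithm \ref{alg}, $\hat\Delta_{a,j}$ acts by multiplication for odd $a$ and as an integral operator for even $a$.

\begin{algorithm}[ht]
\caption{Multilevel Koopman Filter (MKF)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $N$ triples, observations $\by_{1:k}$, an observable $|\varphi|\le1$, parameters $L$ and $\lambda$.
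\State Form three disjoint families of batches, each with sizes $N_1,\dots,N_{2L}$.
\State If $J=0$ or a batch is empty, return $0$.
\For{each of the three families}
\State $(\psi_0,\psi_1,\dots,\psi_J)\gets(\varphi,0,\dots,0)$
\For{$a=1,\dots,2L$}
\State $(\psi_q)_{q=0}^J\gets\big(\sum_{j\ge j_0:\,w(j)\le q}\hat\Delta_{a,j}\,\psi_{q-w(j)}\big)_{q=0}^J$
\EndFor
\State $\hat\Gamma(\varphi)\gets\sum_q\int\psi_q\,p_0\,d\mu$. Compute $\hat\Gamma(1)$ in the same way.
\State Record $\hat\Gamma(\varphi)/\hat\Gamma(1)$ clipped to $[-1,1]$, or $0$ if $\hat\Gamma(1)\le0$.
\EndFor
\State \textbf{Output:} $\pi_{N,k}(\varphi)$, the median of the three recorded numbers.
\end{algorithmic}
\end{algorithm}

We apply the algorithm to the coordinates of the state and to their pairwise products, rescaled to be bounded by one. This gives the state estimate $\hat\bx_{N,k}$ and an estimate of the second moment matrix. Subtracting $\hat\bx_{N,k}\hat\bx_{N,k}^\top$ from the latter gives $\bP_{N,k}$.

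\begin{rem}
Consider cubes with Lebesgue measure and dyadic cells, an unknown likelihood, and polynomial $\varphi$ and $p_0$. Let $\lambda$ be fixed and $L\le J^2$. Subdividing only the cells that contain a data point, down to resolution $J+e_M$, gives a tree with $O(N\log N)$ nodes. Each $\psi_q$ is a polynomial of bounded degree on every leaf, since each transition step resets the degree to at most $m$. Applying $\hat\Delta_{a,j}$ takes a bounded number of passes through the tree. One time step thus costs $N(\log N)^{O(1)}$ arithmetic operations, against $O(N^3)$ in \cite{KKF}.
\end{rem}

\subsection{Error bounds for the filtering algorithm}

\begin{theo}[MKF error]\label{theo:main}
Let Assumption \ref{as:1} hold, and let $N,k\ge1$ and $|\varphi|\le1$.
\begin{itemize}
\item[(a)] Under Assumption \ref{as:2}, take $\lambda=1/\epsilon$ and $L=\min\{k,J^2\}$. For every fixed $\by_{1:k}\in\Y^k$,
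\[
\E|\pi_{N,k}(\varphi)-\pi_k(\varphi)|^2+\E\|\hat\bx_{N,k}-\hat\bx_k\|^2+\E\|\bP_{N,k}-\bP_k\|^2\le C_\epsilon\,r_{N,d}^2.
\]
The expectation is over the data, and $C_\epsilon$ depends neither on $k$ nor on $\by_{1:k}$.
\item[(b)] Without Assumption \ref{as:2}, take $\lambda=L=k$. With the expectation over the data and the observations,
\[
\E|\pi_{N,k}(\varphi)-\pi_k(\varphi)|+\E\|\hat\bx_{N,k}-\hat\bx_k\|+\E\|\bP_{N,k}-\bP_k\|\le Ck^C\,r_{N,d}.
\]
\end{itemize}
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:main}]
All estimated moments are bounded, so it suffices to treat $\pi_{N,k}(\varphi)$. Write $r=r_{N,d}$. We use the fact that the median of three numbers lies between any two of them.

(a) Since $M\le2J^2$, condition \eqref{eq:large} holds once $N$ exceeds a threshold independent of $k$. Below that threshold the claim follows from clipping. Here $\omega_a=\theta_a$, so $Z=\Gamma(1)$. Let $\bar\pi=\Gamma(\varphi)/Z$. If $k\le J^2$, then $\bar\pi=\pi_k(\varphi)$. Otherwise, Lemma \ref{lem:forget} with $t=L$ gives
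\[
|\bar\pi-\pi_k(\varphi)|\le2\varrho^{J^2}\le C_\epsilon r.
\]

Call a family of batches good if $\hat\Gamma(1)\ge Z/2$. Since $\hat\Gamma$ is linear, the number recorded by a good family differs from $\bar\pi$ by at most $2|\hat\Gamma(\varphi-\bar\pi)|/Z$. By Theorem \ref{theo:chain}(b), applied to $(\varphi-\bar\pi)/2$, this quantity has second moment at most $C_\epsilon r^2$.

By Theorem \ref{theo:chain}(a) and Chebyshev's inequality, a family fails to be good with probability at most $C_\epsilon J^Cr^2$. The families are independent, so two or more fail with probability at most $C_\epsilon J^{2C}r^4\le C_\epsilon r^2$. On that event the error of the median is at most $2$. Otherwise it is at most the larger of the errors of two good families. Hence $\E|\pi_{N,k}(\varphi)-\bar\pi|^2\le C_\epsilon r^2$.

(b) If \eqref{eq:large} fails, then $2^J\le Ck^C$, so $k^Cr\ge c$ for a suitable $C$, and clipping gives the claim. Suppose that it holds. Now $\Gamma(1)$ is the density of $\by_{1:k}$ with respect to $\mu_\Y^{\otimes k}$. Let $\tilde\pi$ be the number recorded by one family. Considering separately the cases $\hat\Gamma(1)\ge\Gamma(1)/2$ and $\hat\Gamma(1)<\Gamma(1)/2$, we find
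\[
\Gamma(1)\,|\tilde\pi-\pi_k(\varphi)|\le2|\hat\Gamma(\varphi)-\Gamma(\varphi)|+4|\hat\Gamma(1)-\Gamma(1)|.
\]
By Theorem \ref{theo:chain}(a), the right side has expectation at most $Ck^CZr$ for fixed observations. Since $\omega_a\le\theta_a+1/k$, integrating the observations and states from the latest to the earliest gives
\[
\int Z\,d\mu_\Y^{\otimes k}\le(1+1/k)^{2k}\le e^2.
\]
This proves the bound for each family, and hence for the median.
\end{proof}

Markov's inequality turns these estimates into bounds in probability, which is the form used in \cite{KKF}. They also give asymptotic optimality for the filtering problem.

\begin{theo}[Bias and MSE]\label{theo:mse}
In the setting of Theorem \ref{theo:main}(a), with expectations over the data and the trajectory, for every $k\ge1$,
\[
\|\E[\hat\bx_{N,k}-\bx_k]\|\le C_\epsilon r_{N,d},\qquad
0\le\E\|\hat\bx_{N,k}-\bx_k\|^2-\E\|\hat\bx_k-\bx_k\|^2\le C_\epsilon r_{N,d}^2.
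\]
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:mse}]
The data are independent of the trajectory, so $\bx_k-\hat\bx_k$ has mean zero given the data and $\by_{1:k}$. The bias therefore equals $\E[\hat\bx_{N,k}-\hat\bx_k]$, and the excess MSE equals $\E\|\hat\bx_{N,k}-\hat\bx_k\|^2$. Apply Theorem \ref{theo:main}(a).
\end{proof}

We now return to the target \eqref{eq:lin} of \cite[Theorem 5]{KKF}. It depends on the observation law only through moments, so $p$ does not enter the rate.

\begin{theo}[Error for the infinite-dimensional Kalman filter]\label{theo:lin}
Let Assumption \ref{as:1} hold, with both $\pf$ and $\pg$ unknown. There are estimators $\hat\bx_{N,k}^\lin$ and $\bP_{N,k}^\lin$, built from the $N$ triples, such that for all $N,k\ge1$ and every fixed $\by_{1:k}\in\Y^k$,
\[
\E\|\hat\bx_{N,k}^\lin-\hat\bx_k^\lin\|^2+\E\|\bP_{N,k}^\lin-\bP_k^\lin\|^2\le Ck^C\,r_{N,0}^2.
\]
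In particular, both errors have order $N^{-1/2}$ when $s\ge n/4$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:lin}]
The observations are conditionally independent given the states. After rescaling, each of the $O(k^2)$ first and second moments of $(\bx_k,\by_{1:k})$ is therefore a chain integral $\Gamma(\varphi)$ with $L=k$ and all odd factors of type (O2). With $\lambda=k$, we have $\omega_a\le1$ for odd $a$, and so $Z\le(1+1/k)^k\le e$. Estimate each rescaled moment by \eqref{eq:est} with $d=0$, clipped to $[-1,1]$, or by $0$ if \eqref{eq:large} fails. Its mean squared error is at most $Ck^Cr_{N,0}^2$. This follows from Theorem \ref{theo:chain}(a) when \eqref{eq:large} holds, and is trivial otherwise, as in the proof of Theorem \ref{theo:main}(b).

Given the states, each unit linear form of $\by_t$ has a Lebesgue density bounded by $C$. Its conditional variance is thus at least a constant $c_\Y>0$. The conditional covariance of $\by_{1:k}$ is block diagonal, so $\Sigma_{yy}\succeq c_\Y I$. Project the estimate of $\Sigma_{yy}$ onto the convex set $\{A:A\succeq c_\Y I\}$ in the Frobenius norm. This does not increase its error.

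Substitute the estimates in \eqref{eq:lin}. Every vector and matrix involved has norm at most $Ck^C$, and both inverses have operator norm at most $1/c_\Y$. The identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$ and the triangle inequality complete the proof.
\end{proof}

\subsection{Lower bounds}

The following bound holds at each time separately, even for estimators that also learn from a long observed sequence.

\begin{theo}[Optimality of the rates]\label{theo:lower}
Let $\X=[0,1]^n$ and $\Y=[0,1]^p$, with Lebesgue measure and $p_0=1$. Let $d\in\{0,p\}$, $N\ge1$ and $k\ge2$. Every measurable function $\tilde\bx$ of the $N$ triples and of $\by_{1:k}$ satisfies
\[
\sup\E\|\tilde\bx-\hat\bx_k\|\ge c\,r_{N,d}.
\]
The supremum is over the systems that satisfy Assumptions \ref{as:1} and \ref{as:2}, restricted to $\pg=1$ when $d=0$. Consequently, the worst-case excess MSE is at least $c^2r_{N,d}^2$. The bound with $d=0$ also holds for the target $\hat\bx_k^\lin$.
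\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
The statement on the MSE follows from Jensen's inequality and the identity in the proof of Theorem \ref{theo:mse}. The last statement follows because $\hat\bx_k^\lin=\hat\bx_k$ when $\pg=1$.

Let $b(x)=x^1-\frac12$, where $x^1$ is the first coordinate. Let $1/h$ be a positive multiple of $3$, and put $\eta=c_0h^s$ for a small constant $c_0\le1/2$.

If $d=p$, tile $\Y$ by cubes of side $h$. Fix a nonzero smooth function supported in $(0,1)^p$, bounded by one and of integral zero, and let $\psi_i$ be its rescaled copy in the $i$-th cube. For signs $\vartheta=(\vartheta_i)$, put $\Theta=\sum_i\vartheta_i\psi_i$. If $d=0$, let $\Theta$ be a single constant sign $\vartheta$. In both cases $\int|\Theta|\ge c$, and flipping one sign changes $\Theta$ only on a set of measure at most $h^d$.

\medskip\noindent\textbf{Step 1 (Reduction to testing).}
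We use Assouad's method \cite{Tsybakov}. Consider a family of systems indexed by $\vartheta$, and possibly by further signs $\sigma$, with three properties:
\begin{enumerate}
\item[(1)] $\by_{1:k}$ is uniform on $\Y^k$ in every system.
\item[(2)] $\pi_k(b)=\alpha\,\Theta(\by_k)$, where $\alpha$ may depend on the system but $\alpha\ge\alpha_0>0$.
\item[(3)] If $\vartheta$ and $\vartheta'$ differ in one sign, the two laws of the data, averaged over uniform $\sigma$, have Kullback--Leibler divergence at most $1/2$.
\end{enumerate}
Draw all signs uniformly, and fix $\by_{1:k}$ with $\Theta(\by_k)\ne0$. By (1), (3) and Pinsker's inequality, $\tilde\bx^1-\frac12$ fails to have the sign of $\Theta(\by_k)$ with probability at least $1/4$. By (2), the average risk is at least $\frac14\alpha_0\int|\Theta|\ge c\alpha_0$.

Every density below is $1$ plus a perturbation bounded by $\eta$, whose $C^s$ norm is at most $C\eta h^{-s}=Cc_0$. For small $c_0$, Assumptions \ref{as:1} and \ref{as:2} therefore hold.

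\medskip\noindent\textbf{Step 2 (The case $n\le4s+3d$).}
Take
\[
\begin{array}{lll}
\pf=1,&\pg=1+\eta\,b(x)\Theta(y),&\text{if }d=p,\\
\pf=1+\eta\,\vartheta\,b(x'),&\pg=1,&\text{if }d=0.
\end{array}
\]
Properties (1) and (2) hold with $\alpha_0=\eta/12$. Bounding the divergence of one triple by its $\chi^2$ divergence, we see that the divergence in (3) is at most $2N\eta^2h^d$. Choose the largest admissible $h\le N^{-1/(2s+d)}$. Then (3) holds, and $\alpha_0\ge cN^{-s/(2s+d)}$.

\medskip\noindent\textbf{Step 3 (Construction for $n>4s+3d$).}
Choose the largest admissible $h\le N^{-2/(4s+n+d)}$. Then $Nh^n\le1$. Tile the slab $\{1/3\le x^1\le2/3\}$ by cubes $Q_\ell$ of side $h$. Let $\phi$ be the third derivative in $x^1$ of a nonzero smooth bump supported in $(0,1)^n$ and symmetric about $x^1=1/2$, normalized so that $|\phi|\le1$. Let $\phi_\ell$ be its rescaled copy in $Q_\ell$, and put $A=\sum_\ell\sigma_\ell\phi_\ell$. The vanishing moments of $\phi$ and the symmetry of $A^2$ give
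\begin{equation}\label{eq:A}
\int A=\int bA=\int b^2A=\int bA^2=0.
\end{equation}
Also $\int A^2\ge c$ and $\int b^2A^2\ge c$, uniformly in $h$. Fix a nonzero smooth $\chi$ with values in $[0,1]$, supported in $\X\cap\{x^1<1/3\}$. Thus $\chi A=0$.

If $d=p$, take
\[
\pf=1+\eta\,\chi(x)A(x'),\qquad\pg=1+\eta\,A(x)b(x)\Theta(y).
\]
The density of $\bx_t$ given $\by_{1:t-1}$ is $1+\eta\,\pi_{t-1}(\chi)A$. By \eqref{eq:A}, its product with $\pg(\cdot,y)$ has integral one for every $y$. This proves (1) and shows that the product is the density of $\pi_t$. It equals one on the support of $\chi$, so $\pi_t(\chi)=\int\chi$ for all $t$. Using \eqref{eq:A} again,
\[
\pi_k(b)=\eta^2\,\Theta(\by_k)\int\chi\,\int b^2A^2.
\]

If $d=0$, take
\[
\pf=1+\eta\,\chi(x)A(x')+\eta\,\vartheta\,A(x)b(x'),\qquad\pg=1.
\]
Property (1) is clear. The density of $\pi_t$ is $1+\eta\,\pi_{t-1}(\chi)A+\eta\,\vartheta\,\pi_{t-1}(A)\,b$, and it is at least $1/2$. Hence, for $k\ge2$,
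\[
\pi_k(b)=\frac{\eta\vartheta}{12}\,\pi_{k-1}(A)=\frac{\eta^2\vartheta}{12}\,\pi_{k-2}(\chi)\int A^2,\qquad\pi_{k-2}(\chi)\ge\frac12\int\chi.
\]
In both cases (2) holds with $\alpha_0=c\eta^2\ge cN^{-4s/(4s+n+d)}$.

\medskip\noindent\textbf{Step 4 (Divergence between the mixtures).}
It remains to check (3). In both cases one triple has density $1+\sum_\ell\sigma_\ell u_\ell^\vartheta$, where
\[
u_\ell^\vartheta(x,x',y)=\eta\,\chi(x)\phi_\ell(x')+\eta\,\phi_\ell(x)\,v^\vartheta,
\]
with $v^\vartheta=b(x)\Theta(y)$ or $v^\vartheta=\vartheta\,b(x')$, respectively. The function $u_\ell^\vartheta$ is bounded by $\eta$, has integral zero, and is supported in
\[
G_\ell=\{x^1<1/3,\ x'\in Q_\ell\}\cup\{x\in Q_\ell\}.
\]
These sets are disjoint and have measure $q=\frac43h^n$. Label each triple by the set $G_\ell$ that contains it, if there is one. The law of the labels does not depend on $(\sigma,\vartheta)$. Under the mixture over $\sigma$, groups with different labels are therefore independent given the labels, and the unlabeled triples are uniform.

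A group of $\nu$ triples $\mathsf t_1,\dots,\mathsf t_\nu$ with label $\ell$ has the following density with respect to the uniform law on $G_\ell^\nu$:
\[
F^\vartheta=\frac12\sum_{\sigma_\ell=\pm1}\prod_{i=1}^\nu\big(1+\sigma_\ell u_\ell^\vartheta(\mathsf t_i)\big)=\sum_{|I|\text{ even}}u_I^\vartheta,\qquad u_I^\vartheta=\prod_{i\in I}u_\ell^\vartheta(\mathsf t_i).
\]
We have $F^\vartheta\ge2^{-\nu}$, and $F^\vartheta=1$ if $\nu\le1$. Under the uniform law, the differences $u_I^\vartheta-u_I^{\vartheta'}$ are orthogonal, because each is centered in every variable indexed by $I$. For $|I|\ge2$, such a difference is bounded by $2\eta^2$ and is nonzero with probability at most $\nu h^d$. There are at most $2^\nu$ sets $I$, so the $\chi^2$ divergence of the group satisfies
\[
\int\frac{(F^\vartheta-F^{\vartheta'})^2}{F^{\vartheta'}}\le4\eta^4h^d\,\nu(\nu-1)4^\nu.
\]
The size $\nu$ is binomial with parameters $N$ and $q$, where $Nq\le4/3$. Hence
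\[
\E[\nu(\nu-1)4^\nu]\le16(Nq)^2e^{3Nq}\le C(Nh^n)^2.
\]
There are at most $h^{-n}$ groups. By the chain rule, the Kullback--Leibler divergence is at most
\[
Ch^{-n}\eta^4h^d(Nh^n)^2=Cc_0^4N^2h^{4s+n+d}\le Cc_0^4.
\]
This is at most $1/2$ for small $c_0$, and Step 1 finishes the proof.
\end{proof}

\section{Discussion}

The smoothness $s>n/2$ assumed in \cite{KKF} always falls in the first regime of \eqref{eq:rate}, where the exponent does not depend on the dimension of the state. For positive densities, the optimal excess MSE is then of order $N^{-1}$ with a known likelihood and $N^{-2s/(2s+p)}$ with an unknown one. The latter is $o(N^{-1/2})$ when $p<2s$, and in particular when $p\le n$. When $p>2s$, no method based on the snapshots alone reaches an excess MSE of order $N^{-1/2}$.

These rates are possible because the filter does not need the Koopman operator in norm. The sampling error of one factor is integrated over the state variables, and only the observation variables remain. The state dimension enters when two noisy factors share a variable, and this effect dominates exactly when $n>4s+3d$.

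The results have limits. The MKF is a different algorithm from the KKF, and we claim nothing about the convergence of the implementation tested in \cite{KKF}. Unlike that work, we assume two-sided bounds on the densities of the reference measures and a bounded prior density. Some condition on the prior is needed, since for a point mass $\E\bx_1$ is the value of a regression function at one point. The algorithm uses the value of $s$. Its constants have not been optimized, and we report no numerical experiments. Finally, the lower bounds concern independent snapshots, and do not apply to methods that choose where to simulate.

\section{Conclusion}

For H\"older systems with positive densities, the minimax error of filtering from $N$ Koopman snapshots has order $r_{N,d}$, at every smoothness and in every dimension. The MKF attains it uniformly in time, and its excess MSE has the optimal order $r_{N,d}^2$. The rate $N^{-1/2}$ stated in \cite{KKF} is attainable without coercivity exactly when $s\ge n/4$, both for the affine filter studied there and, if the likelihood is known, for the optimal filter.

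\begin{thebibliography}{99}
\small
\bibitem{AM} B. D. O. Anderson and J. B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{Bach} E. Bach, R. Baptista, J. Br\"ocker, B. Chen and A. Stuart. Learning probabilistic filters with strictly proper scoring rules. arXiv:2606.26497, 2026.
\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 1988.
\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem{CCGR} T. Cantelobre, C. Ciliberto, B. Guedj and A. Rudi. Closed-form filtering for non-linear systems. arXiv:2402.09796, 2024.
\bibitem{CM} M. Chaleyat-Maurel and D. Michel. Des r\'esultats de non existence de filtre de dimension finie. \emph{Stochastics} 13, 1984.
\bibitem{CD} D. Crisan and A. Doucet. A survey of convergence results on particle filtering methods for practitioners. \emph{IEEE Trans. Signal Process.} 50, 2002.
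\bibitem{DGL} Y. De Castro, E. Gassiat and S. Le Corff. Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. arXiv:1507.06510, 2015.
\bibitem{DMG} P. Del Moral and M. Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.
\bibitem{DG} P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.
\bibitem{FSG} K. Fukumizu, L. Song and A. Gretton. Kernel Bayes' rule: Bayesian inference with positive definite kernels. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{GKN} G. H. W. Gebhardt, A. Kupcsik and G. Neumann. The kernel Kalman rule. \emph{Mach. Learn.} 108, 2019.
\bibitem{GACM} F. Gonz\'alez, \"O. D. Akyildiz, D. Crisan and J. M\'iguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378, 2026.
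\bibitem{Kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.} 82, 1960.
\bibitem{Kennedy} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 2024.
\bibitem{KP} G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 1996.
\bibitem{LO} F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem{OOR} D. Olgu\'in, A. Osses and H. Ram\'irez. Improved error bounds for Koopman operator and reconstructed trajectories approximations with kernel-based methods. arXiv:2506.09266, 2025.
\bibitem{KKF} D. Olgu\'in, A. Osses and H. Ram\'irez. Koopman Kalman Filter (KKF): An asymptotically optimal nonlinear filtering algorithm with error bounds and its application to parameter estimation. arXiv:2511.04252, 2025.
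\bibitem{Philipp} F. Philipp, M. Schaller, K. Worthmann, S. Peitz and F. N\"uske. Error bounds for kernel-based approximations of the Koopman operator. arXiv:2301.08637, 2023.
\bibitem{Robins17} J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.} 45, 2017. Corrected version, with L. Liu: arXiv:1512.02174.
\bibitem{Robins09} J. M. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{Smolyak} S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
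\bibitem{WKR} M. O. Williams, I. G. Kevrekidis and C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. \emph{J. Nonlinear Sci.} 25, 2015.
\end{thebibliography}

\end{document}
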